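\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}

\title{\bf Expert Classification Aggregation:\\ A Proof without Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group must sort $m$ objects into $p$ categories, with $m\geq p\geq 2$, and every individual or social classification must use all the categories.
Fioravanti showed that no aggregator defined on all profiles satisfies both \emph{Unanimity} and \emph{Minimal Expertise}.
We prove this theorem in one paragraph, with no case distinction.
The first expert and Unanimity already determine where the second expert's object goes, and this leaves no category over which the second expert could be decisive.
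We also give a short proof without cases that Minimal Expertise and \emph{Independence} are incompatible when $m\leq p+1$.
\end{abstract}

\section{Introduction}

Suppose that the directors of a hospital have to distribute nurses among wards, and that every ward needs at least one nurse.
If all the directors agree on where a nurse should work, it is natural to follow them.
If one director knows a certain nurse particularly well, it is also natural to let that director decide whether this nurse joins a given ward.
These two principles can clash once two directors have such a right over two different nurses.

The formal model is due to \citet{mm}, who build on the work of \citet{kr} on group identification.
They prove that, with three or more categories, only dictatorships are unanimous and independent.
\citet{chos} and \citet{filmus} go on to study independent aggregators without Unanimity.
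\citet{fio} introduces experts, and his main theorem is the clash just described: Unanimity and Minimal Expertise are incompatible, with no appeal to Independence.
It is a counterpart of the liberal paradox of \citet{sen70}, which \citet{dl} had earlier extended to expert rights in judgment aggregation.

This note simplifies the proof of that theorem.
The only earlier proof we know of is Fioravanti's, and it is already short.
It separates two cases, according to whether the two experts have the same category.
It then labels the categories accordingly, displays a profile in which two objects are exchanged, and applies both rights to find an empty category.
We keep his exchange of two objects, which cannot in general be avoided (Remark~\ref{forced}), and change the deduction.
We first determine the social category of the second expert's object \emph{without using that expert's right}.
The right is then invoked once, as an equivalence, so we never need to ask whether the two categories coincide.
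The idea that Unanimity spreads one person's power to other issues, leaving no room for anyone else's rights, is familiar from the `Paretian epidemic' of \citet{sen76}.
No result from the literature is used in our proofs.

Section~\ref{basic} recalls the model, Section~\ref{results} gives the proofs, and Section~\ref{remarks} compares them with the original ones.

\section{Basic Notions and Axioms}\label{basic}

We work in the setting of \citet{fio}.
There is a finite set $N$ of at least two individuals, a set $X$ of $m$ objects and a set $P$ of $p$ categories, where $m\geq p\geq 2$.
A \emph{classification} is a surjection $c:X\to P$, and $\C$ is the set of all classifications.
A \emph{profile} $\B{c}=(c_i)_{i\in N}\in\C^N$ lists the classifications reported by the individuals.
A \emph{classification aggregation function} (CAF) $\alpha:\C^N\to\C$ assigns a \emph{social classification} $\alpha(\B{c})$ to each profile.

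Given $c\in\C$ and two objects $x$ and $y$, we write $c^{xy}$ for the mapping obtained from $c$ by exchanging the categories of $x$ and $y$.
It has the same image as $c$, so it is also a classification.

\begin{defi}[Unanimity]
A CAF $\alpha$ is \emph{unanimous} if $\alpha(\B{c})(x)=t$ whenever $c_i(x)=t$ for every $i\in N$.
\end{defi}

Individual $i$ is \emph{minimally decisive} over $(x,s)\in X\times P$ if, at every profile $\B{c}$,
\[
c_i(x)=s\iff\alpha(\B{c})(x)=s.
\]

\begin{defi}[Minimal Expertise]\label{minexp}
A CAF is \emph{minimally expert} if there are individuals $i\neq j$, objects $x\neq y$ and categories $s,t$, possibly equal, such that $i$ is minimally decisive over $(x,s)$ and $j$ is minimally decisive over $(y,t)$.
\end{defi}

\begin{defi}[Independence]
A CAF $\alpha$ is \emph{independent} if $\alpha(\B{c})(x)=\alpha(\B{c}')(x)$ whenever $c_i(x)=c'_i(x)$ for every $i\in N$.
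\end{defi}

\section{Results}\label{results}

The main result is Theorem~1 of \citet{fio}, in its full generality.

\begin{teo}\label{main}
Let $m\geq p\geq 2$. No CAF is both unanimous and minimally expert.
\end{teo}

\begin{proof}
Suppose that one is, with $i,j,x,y,s,t$ as in Definition~\ref{minexp}.
Take any category $r\neq s$.
Since $m\geq p$, some classification $c$ has $x$ in $r$ and $y$ alone in $s$.
Let $i$ report $c$ and let everybody else report $c^{xy}$.
Individual $i$ keeps $x$ out of $s$, and Unanimity keeps out every object in $X\setminus\{x,y\}$, so society must fill $s$ with $y$.
Individual $j$ has put $y$ in $r$, so the decisiveness of $j$ reads
\[
r=t\iff s=t.
\]
As $r\neq s$, this says that $t$ is neither $s$ nor $r$.
But $r\neq s$ was arbitrary, so $t\notin P$, a contradiction.
\end{proof}

The proof is complete as it stands, and nothing below is needed for it.
The next two remarks explain what it uses and why the exchange of $x$ and $y$ appears in it.

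\begin{rem}\label{spread}
Until the decisiveness of $j$ is invoked, the argument uses only Unanimity and the implication $c_i(x)\neq s\Rightarrow\alpha(\B{c})(x)\neq s$.
So under Unanimity, this single veto affects all the other objects.
For every $y\neq x$ and every $r\neq s$, there is a profile at which society puts $y$ in $s$, although everybody except $i$ puts it in $r$.
\end{rem}

\begin{rem}\label{forced}
Let $m=p$, and fix $i\neq j$, $x\neq y$ and $s\neq t$.
Suppose that, at a profile $\B{c}$, no classification respects Unanimity together with the rights of $i$ over $(x,s)$ and of $j$ over $(y,t)$.
We claim that all individuals agree outside $\{x,y\}$ and that $c_j=c_i^{xy}$.
Hence, for these parameters, the conflict occurs only at profiles built by exchanging $x$ and $y$.

To see this, let $D$ be the set of objects on which the individuals are not unanimous.
Classifications are now bijections, so all individuals map $D$ onto the same set $Q$, and every bijection $D\to Q$ extends to a classification that respects Unanimity.
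The classification $c_i$ respects Unanimity and the right of $i$, so it violates the right of $j$.
That is, exactly one of $c_i(y)$ and $c_j(y)$ equals $t$, and therefore $y\in D$ and $t\in Q$.
Symmetrically, $x\in D$ and $s\in Q$.
If $Q$ had a third element $r$, then sending $(x,y)$ to one of $(s,t)$, $(s,r)$, $(r,t)$, $(t,s)$ would respect both rights, and this choice would extend to a bijection $D\to Q$.
So $Q=\{s,t\}$ and $D=\{x,y\}$, and $c_i(y)\neq c_j(y)$ gives $c_j=c_i^{xy}$.
\end{rem}

The last step in the proof of Theorem~\ref{main} rests on the following observation, which is immediate from the definition of minimal decisiveness.
\begin{itemize}
\item[$(\ast)$] If an individual who is minimally decisive over $(y,t)$ puts $y$ in one category and society puts it in another, then neither category is $t$.
\end{itemize}
It also shortens the proof of Proposition~3 of \citet{fio}, the corresponding impossibility for Independence.
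We state that result in contrapositive form.

\begin{propi}\label{indep}
Let $m\geq p\geq 2$. If some CAF is independent and minimally expert, then $m\geq p+2$.
\end{propi}

\begin{proof}
Take $i,j,x,y,s,t$ as in Definition~\ref{minexp}.
Choose distinct categories $a$ and $b$ with $s,t\in\{a,b\}$, and a classification $c$ with $c(x)=a$ and $c(y)=b$.
Consider the profiles at which each individual reports $c$ or $c^{xy}$.
Among these profiles, $i$ may put $x$ in either $a$ or $b$, and $j$ may separately put $y$ in either $a$ or $b$.
By Independence, society classifies $X\setminus\{x,y\}$ by the same mapping $g$ at all of them.

When both experts put their own objects in $a$, neither object goes to $b$, by $(\ast)$.
So $b$ is in the image of $g$, and symmetrically so is $a$.
When $i$ puts $x$ in $s$ and $j$ puts $y$ in $t$, both objects go to $\{a,b\}$, so all the remaining categories are in the image of $g$.
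Thus $g$ maps $m-2$ objects onto $P$.
\end{proof}

\section{Final Remarks}\label{remarks}

The statements of Theorem~\ref{main} and Proposition~\ref{indep}, and the device of exchanging the experts' objects, belong to \citet{fio}.
Our contribution is the way the contradiction is reached.

The original proof of Theorem~\ref{main} uses the second expert to impose an assignment when $s\neq t$ and to block one when $s=t$, which accounts for its two cases.
Reading that expert's right as one equivalence, after the category of $y$ is known, removes the case distinction.
The relabelling of categories and the tabulated partition of the other objects are not needed either, since only the category $s$ has to be examined.
The saving is modest in length, as the original is short.
It is larger for Proposition~\ref{indep}, where the original proof separates the same two cases and, within each, counts the objects in the categories.
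Here there is a single count, in the last line.

\end{document}
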